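# Doubly Robust Causal Inference on Multivariate Distributions via Stable Approximate Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

When each unit's outcome is a distribution on the line, its counterfactual Wasserstein barycenter has a doubly robust root-$N$ estimator. In dimension $d\ge2$, the barycenter cannot even be estimated uniformly consistently. This paper shows that an arbitrarily small relative slack removes the obstruction. For distributions on a ball in $\mathbb R^d$ and any $\varepsilon\in(0,1]$, we construct a mean whose Fréchet objective is within a factor $1+\varepsilon$ of the minimum. In the 2-Wasserstein distance, and up to logarithms, this mean is Lipschitz in the population and estimable from $N$ units at rate $N^{-1/2}$. The constants are polynomial in $d$ and $1/\varepsilon$, and no densities or regular transport maps are needed. Under ignorability, strict overlap and conditions on the regression model, confounding adds only a product of nuisance errors. The error in measuring each unit's distribution enters linearly, again up to logarithms. For $d\ge2$, we show that the rate in $N$, the linear measurement term and a factor $1/\varepsilon$ are unavoidable.

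## 1 Introduction

A credit line affects several features of a purchase at once: its amount, its composition and the risk that it will not be repaid. A customer's orders therefore form a ***multivariate distribution***, and a platform would like to know how the typical such distribution responds to credit.

For order amounts alone, Li et al. (2024), following Lin et al. (2023), take the typical distribution to be the Wasserstein barycenter. Their double machine learning (DML) estimator has error of order $N^{-1/2}+\rho_\pi\rho_m$, where $\rho_\pi$ and $\rho_m$ are the propensity and regression errors. The error $\alpha_N$ in recovering each unit's distribution enters their proof linearly and is assumed negligible. They name multivariate outcomes as a direction for future work.

Their analysis uses the fact that the barycenter on the line is an average of quantile functions. In the plane, an arbitrarily small change in the population can move the barycenter a fixed distance. This leads to the question: *is there a mean that fits a population of multivariate distributions essentially as well as the barycenter, yet can be estimated as well as on the line?*

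For distributions on a ball, the answer is yes up to logarithms. Our contributions are the following.

- We select a $(1+\varepsilon)$-approximate barycenter that is Lipschitz in the population up to a squared logarithm (Theorem 1).
- We show that its error is controlled by the means of finitely many scalar functions of the outcome (Theorem 2). These functions play the role of the quantiles.
- We give a DML estimator whose error is $N^{-1/2}+\alpha_N$ plus a product of nuisance errors, up to logarithms and a polynomial in $d/\varepsilon$ (Theorem 3). This uses conditions on the regression model, which are unnecessary when the propensity score is known.
- For $d\ge2$ and small $\varepsilon$, we prove a lower bound of order $\min\{1,(N^{-1/2}+\alpha_N)/\varepsilon\}$ for every selection of approximate barycenters (Theorem 4). The slack therefore cannot be removed.

## 2 Related Work

Barycenters in Wasserstein space were introduced by Agueh and Carlier (2011). Kurisu et al. (2024) extend doubly robust estimation to metric spaces with unique geodesics and a law of iterated Fréchet means. The multivariate Wasserstein space has neither property. Sampling within units is studied on the line by Bigot et al. (2018) and Peng et al. (2026), and in higher dimensions by Li, Zhu and Chen (2026).

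Rates for exact multivariate barycenters require regularity. Le Gouic et al. (2023) obtain $N^{-1/2}$ when the transport potentials are strongly convex and smooth, with constants differing by less than one. Carlier et al. (2024) prove Hölder stability with exponent $1/6$ when the population gives positive weight to suitably regular densities.

Regularized barycenters are more stable (Cuturi and Doucet, 2014; Carlier et al., 2021; Chizat, 2023), and they are the closest predecessors of our construction. Their approximation error is additive, and their stability bounds deteriorate as the regularization vanishes. A relative guarantee needs vanishing regularization when the population is nearly homogeneous. One can also average transport maps from a fixed reference measure, but these maps are at best $1/2$-Hölder in their targets (Mérigot et al., 2020). For $d\ge3$, the space has no bi-Lipschitz embedding into a Hilbert space at all (Andoni et al., 2018).

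Trading a factor $1+\varepsilon$ for Lipschitz continuity is the theme of Kumabe and Yoshida (2023) for graph problems. We also borrow the comparison of Wasserstein distance with a dual Sobolev norm (Peyre, 2018), its use with Gaussian smoothing (Nietert et al., 2021), and calibration weights (Deville and Särndal, 1992). The new ingredients are an entropy penalty weighted by the transport cost itself and a smoothing step adapted to the resulting plan.

## 3 Causal Inference Framework

Let $B\subset\mathbb R^d$ be the closed centered ball of diameter one, and let $\mathcal P(B)$ be the set of distributions on it. A unit has a treatment $D$ with finitely many levels, covariates $\mathbf X$, and potential outcomes $\mathcal Y(j)\in\mathcal P(B)$.

There are $N\ge2$ independent copies $(D_n,\mathbf X_n,\mathcal Y_n)$. We observe $D_n$, $\mathbf X_n$ and an estimate $\hat{\mathcal Y}_n\in\mathcal P(B)$ of $\mathcal Y_n$. Sample averages are written $\mathbb P_N$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

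### 3.1 Causal Assumptions

Fix a level $j$ and put $T=\mathbf 1\{D=j\}$. We assume:

1. *Consistency:* $\mathcal Y=\mathcal Y(D)$.
2. *Ignorability:* $\mathcal Y(j)$ is independent of $D$ given $\mathbf X$.
3. *Strict overlap:* $\pi(\mathbf X)=\mathbb P(D=j\mid\mathbf X)\ge\kappa>0$.

Let $P_j$ be the law of $\mathcal Y(j)$. For bounded $h$, put $m_h(\mathbf X)=\mathbb E[h(\mathcal Y)\mid D=j,\mathbf X]$. Then $P_jh:=\int h\,dP_j=\mathbb E\,m_h(\mathbf X)$, so $P_j$ is identified.

### 3.2 Causal Quantities on Distributions

Write $W$ for the 2-Wasserstein distance. A *population* is a probability measure on $(\mathcal P(B),W)$, and $\mathbb W$ is the 2-Wasserstein distance between populations.

**Definition 1.** For a population $P$, let
$$V_P(\nu)=\int W(\mu,\nu)^2\,dP(\mu),\qquad \sigma_P^2=\min_{\nu\in\mathcal P(B)}V_P(\nu).$$
A minimizer is a *barycenter*. An *$\varepsilon$-barycenter* is any $\nu$ with $V_P(\nu)\le(1+\varepsilon)\sigma_P^2$.

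Minkowski's inequality gives
$$|V_P(\nu)^{1/2}-V_Q(\nu)^{1/2}|\le\mathbb W(P,Q),\qquad W(\nu,\nu')\le V_P(\nu)^{1/2}+V_P(\nu')^{1/2}.\tag{1}$$

Fix $\varepsilon\in(0,1]$. Section 3.5 constructs a particular $\varepsilon$-barycenter $M(P)$, which does not depend on $N$.

**Definition 2.** The *mean potential outcome* is $M_j=M(P_j)$. For a 1-Lipschitz score $g:B\to\mathbb R$, the *causal effect map* is the difference of quantile functions
$$\triangle^g_{jj'}=(g_\#M_j)^{-1}-(g_\#M_{j'})^{-1}.$$

**Remark 1.**

1. If all units share one distribution, $M$ returns it exactly.
2. Suppose that $d=1$, or that the outcomes are translates and positive dilates of one arbitrary shape. With $\nu_*$ the barycenter, expanding the square gives $V_P(\nu)=\sigma_P^2+W(\nu,\nu_*)^2$. Hence $W(M(P),\nu_*)\le\sqrt\varepsilon\,\sigma_P$.
3. Estimates $\hat M_j,\hat M_{j'}$ give all the maps $\triangle^g_{jj'}$ simultaneously, with $L^2(0,1)$ error at most $W(\hat M_j,M_j)+W(\hat M_{j'},M_{j'})$.

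### 3.3 Estimators

We use a propensity estimate $\hat\pi$ with values in $[\kappa,1]$, and a $k$-dimensional linear space $\mathcal F$ of functions of $\mathbf X$ that contains the constants. For example, $\mathcal F$ may be spanned by the last layer of a network. Both may be learned from an independent sample, on which we condition.

Choose weights $\omega_n$ for the treated units by solving
$$\min_{0\le\omega\le2/\kappa}\ \mathbb P_N\,T(\omega-1/\hat\pi)^2\quad\text{subject to}\quad\mathbb P_N\,T\omega f=\mathbb P_Nf\quad\text{for all }f\in\mathcal F.\tag{2}$$
The estimator is
$$\hat M_j=M(\hat P_j),\qquad\hat P_j=\frac1N\sum_nT_n\omega_n\delta_{\hat{\mathcal Y}_n}.$$
If (2) is infeasible, set $\hat M_j=\delta_0$.

Suppose the bounds on $\omega$ are inactive. For every $h$, the weighted mean $\hat P_jh$ then equals the usual DML expression $\mathbb P_N[\hat m_h+T(h-\hat m_h)/\hat\pi]$, where $\hat m_h$ is the least-squares fit in $\mathcal F$ among treated units. Taking $\mathcal F$ to be the constants gives an inverse propensity weighting (IPW) estimator.

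### 3.4 Theory

For $0<t\le1$, put
$$\ell(t)=\log\frac{e^2d}{\varepsilon t},\qquad L(t)=d^3\varepsilon^{-5/2}\ell(t)^2.$$
The function $L(t)$ decreases, while $tL(t)$ increases. All proofs are in the appendices.

**Theorem 1.** For all $d\ge1$, $\varepsilon\in(0,1]$ and populations $P,Q$ of distributions on $B$:

1. $V_P(M(P))\le(1+\varepsilon)\sigma_P^2$.
2. If $\mathbb W(P,Q)\le\alpha$ with $\alpha\in(0,1]$, then $W(M(P),M(Q))\le CL(\alpha)\,\alpha$.

Stability alone does not give a useful statistical rate, because an empirical population can converge very slowly in $\mathbb W$. The next result replaces the linearity of quantile averaging.

**Theorem 2.** For every population $P$ and $\eta\in(0,1]$, there is a set $\mathcal H(P,\eta)$ of at most $(2/\eta)^{Cd}$ bounded Borel functions on $\mathcal P(B)$ with the following property. If a population $Q$ satisfies
$$|Qh-Ph|\le\eta\|h\|_{L^2(P)}+\eta^2\|h\|_\infty\quad\text{for all }h\in\mathcal H(P,\eta),\tag{3}$$
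then $W(M(Q),M(P))\le CL(\eta)\,\eta$.

Let $\mathcal H_N$ be the union of the sets $\mathcal H(P_j,\eta)$ over powers of two $\eta\in[N^{-1/2},1]$. The estimator does not need to know these functions.

**Convergence Assumption.** For some $K\ge1$ and $\rho_m\in[0,1]$:

1. Every $f\in\mathcal F$ satisfies $\|f\|_\infty^2\le Kk\,\mathbb Ef(\mathbf X)^2$.
2. For every $h\in\mathcal H_N$, some $f\in\mathcal F$ satisfies $\|m_h-f\|_{L^2(\mathbf X)}\le\rho_m\|h\|_{L^2(P_j)}$ and $\|f\|_\infty\le K\|h\|_\infty$.

Put $\rho_\pi=\|\hat\pi-\pi\|_{L^2(\mathbf X)}$ and $\alpha_N^2=N^{-1}\sum_n\mathbb EW(\hat{\mathcal Y}_n,\mathcal Y_n)^2$. The measurement errors may be biased and dependent.

**Theorem 3.** Let the causal and convergence assumptions hold, and let $\delta\in(0,1)$. There are $c,C$, depending only on $\kappa,K,\delta$, such that if $k^2\le cN$, then with probability at least $1-\delta$,
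$$W(\hat M_j,M_j)\le C\,\frac{d^3}{\varepsilon^{5/2}}\log^2\!\Big(\frac{dN}{\varepsilon}\Big)\left[\sqrt{\frac{d\log N}{N}}+\Big(\rho_\pi+\sqrt{\frac kN}\Big)\rho_m+\alpha_N\right].$$

Part 2 of the convergence assumption always holds with $\rho_m=1$, by taking $f=0$. In a randomized experiment, the IPW estimator therefore attains $N^{-1/2}+\alpha_N$ up to the displayed factors, for every population on $B$.

Smaller values of $\rho_m$ follow from smoothness in the covariates. Suppose the law of $\mathcal Y(j)$ given $\mathbf X=\mathbf x$ has a square-integrable density $q(\mathbf x,\cdot)$ relative to $P_j$. If the least-squares projection $\Pi$ onto $\mathcal F$ has operator norm at most $K$ in $L^\infty$, Cauchy–Schwarz permits $\rho_m=\min\{1,\|q-\Pi q\|_{L^2(\mathbf X\otimes P_j)}\}$.

**Theorem 4.** Let $d\ge2$, $0\le\varepsilon\le1/400$ and $\alpha\ge0$. Let $M'$ be any map that selects an $\varepsilon$-barycenter of each population. Suppose all $N$ units are treated. For every estimator $\hat M$, there are a population $P$ and measurements with $W(\hat{\mathcal Y}_n,\mathcal Y_n)\le\alpha$ such that
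$$\mathbb P\left(W(\hat M,M'(P))\ge c\min\Big\{1,\frac{N^{-1/2}+\alpha}{\varepsilon}\Big\}\right)\ge\frac14.$$
For $\varepsilon=0$, the minimum is read as one.

### 3.5 Model

We first define $M$ for a *finite* population. It has finitely many units $i$, with weights $P_i>0$ and distributions $\sum_{a\in A_i}\mu_a\delta_{x_a}$. The index sets $A_i$ are finite and disjoint, and $\mu_a>0$. Write $P_a=P_i\mu_a$ for $a\in A_i$. Integrals with no measure shown are taken against the uniform probability measure on $B$.

If $\sigma=\sigma_P$ is zero, let $M(P)$ be the common distribution. Otherwise, for a sufficiently small absolute constant $c_0$, set
$$\theta=\frac{c_0\varepsilon}{d\,\ell(\sigma)},\qquad b=c_0\theta,\qquad s=b\sigma,\qquad\tau=\frac\varepsilon{3d}.\tag{4}$$

**Step 1: cost-weighted entropy.** A *plan* is a family of probability densities $p_a$ on $B$ such that $\nu=\sum_{a\in A_i}\mu_ap_a$ is the same for all $i$. Given *heights* $z_a\in[s,1]$, let $w_a(y)=z_a^2+|x_a-y|^2$. Take the plan that minimizes
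$$F(p)=\sum_aP_a\int w_a\Phi(p_a),\qquad\Phi(t)=(1-\theta)t+\theta t\log t.\tag{5}$$
The weight $w_a$ regularizes short and long displacements by the same relative amount.

**Step 2: self-consistent heights.** Let $r_a=(\int w_ap_a)^{1/2}$. Choose the heights to solve
$$z_a=b(\sigma+r_a).\tag{6}$$
Lemma 3 shows that there is exactly one solution.

**Step 3: smoothing.** Draw $a$ with probability $P_a$. Given $a$, draw $Y,Y'$ independently from $p_a$, and put $R^2=w_a(Y)+w_a(Y')$. Independently, let $G$ be a standard Gaussian vector. Let $S$, also independent, be zero with probability $1-\tau$ and uniform on $[0,1]$ otherwise.

Then $M(P)$ is the law of the projection of $Y+SRG$ onto $B$. The smoothing places a little mass between competing destinations of an atom, so that a change in their probabilities can be carried out by short moves.

Theorem 1 is first proved for finite populations. It then extends $M$ uniquely, by continuity, to all populations.

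## 4 Conclusion

For bounded multivariate outcomes, any fixed relative slack in the Fréchet objective restores the univariate picture up to logarithms: linear sensitivity to measurement error, a root-$N$ rate and a doubly robust remainder.

The target depends on $\varepsilon$ and on the ball. When distributions are estimated from individual orders, $\alpha_N$ itself still suffers from the curse of dimensionality. We do not give a limit distribution or a polynomial-time algorithm, and we have not determined whether the logarithms are necessary.

## Appendix A. The Regularized Plan

A *system* consists of a finite population, numbers $\theta,s\in(0,1]$ and heights in $[s,1]$, such that
$$\theta d\log(C_0/s)\le1/8.\tag{7}$$
The absolute constant $C_0\ge e$ is fixed in Lemma 1. In any system, $s^2\le w_a\le2$ and $e^{-1/\theta}\le\min\{s^2,1/2\}$.

For the parameters (4), $\log(1/s)\le2\ell(\sigma)+2\log(1/c_0)$. The left side of (7) is then at most $C\varepsilon c_0\log(1/c_0)$, so (7) holds for small $c_0$. The constants in Lemmas 1 and 2 do not depend on $c_0$.

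**Lemma 1.** In any system, (5) has a unique minimizer, which is smooth and positive. With $u_a=1+\theta\log p_a$, it is characterized among plans by the existence of constants $\psi_a$ and functions $\phi_i$ such that
$$w_au_a=\psi_a+\phi_i\quad(a\in A_i),\qquad\sum_iP_i\phi_i=0.\tag{8}$$
Everywhere on $B$,
$$u_a\le2,\qquad|\nabla\phi_i|\le\frac Cs,\qquad\sum_iP_i|\nabla\phi_i|^2\le C,\qquad|\nabla\log p_a|\le\frac C{\theta s^4}.\tag{9}$$

*Proof. Existence.* Let $E$ be the space of vectors $(q_a)$ for which $\sum_{a\in A_i}\mu_aq_a$ does not depend on $i$. Use the inner product with weights $P_a$. Then $E^\perp$ consists of the vectors that are constant on each $A_i$ and have mean zero.

For $\psi\in E$, let $J(\psi,y)$ be the maximum of $\sum_aP_a\{\psi_aq_a-w_a(y)\Phi(q_a)\}$ over nonnegative $q\in E$. The maximizer $q(\psi,y)$ exists and is unique because $\Phi$ is superlinear and strictly convex. It is positive because $\Phi'(0+)=-\infty$ and $\mathbf 1\in E$. It is smooth by the implicit function theorem, and its first-order condition is (8).

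The function $\int J(\psi,\cdot)-\sum_aP_a\psi_a$ is coercive on $E$, as one sees by testing $q=\mathbf 1+\psi/(2\max_a|\psi_a|)$. At a minimizer $\psi$, its gradient $\int q(\psi,\cdot)-\mathbf 1$ vanishes. Thus $p=q(\psi,\cdot)$ is a plan. Any plan satisfying (8) has zero first variation toward every other plan, so it is the unique minimizer by strict convexity.

*A lower bound on $\nu$.* Put $U=\max_{a,y}u_a(y)\ge1$, and choose $y_0$ with $\nu(y_0)\ge1$. Given $y$, equation (8) provides a unit $i$ with $\phi_i(y)\ge\phi_i(y_0)$.

Atoms of this unit with $u_a(y_0)<0$ contribute at most $1/2$ to $\nu(y_0)$. The remaining atoms therefore have total mass at least $\frac12e^{-(U-1)/\theta}$. They satisfy $u_a(y)\ge0$ by (8), and so $\nu(y)\ge\frac12e^{-U/\theta}$.

At a fixed $y$, write $\langle f\rangle_i=\sum_{a\in A_i}\mu_ap_af_a/\nu$. The lower bound gives $\langle\mathbf 1\{u<-t\}\rangle_i\le2e^{-(t-U)}$ for $t\ge U$. Hence $\langle u^2\rangle_i\le CU^2$ for every $i$.

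*Gradients.* Differentiating (8) gives $\nabla u_a=(\nabla\phi_i-u_a\nabla w_a)/w_a$. Put $\chi_i=1/\langle1/w\rangle_i\in[s^2,2]$ and $\zeta=\theta\nabla\log\nu$. Since $\langle\nabla u\rangle_i=\zeta$,
$$\nabla\phi_i=\chi_i\zeta+\chi_i\langle u\nabla w/w\rangle_i.$$
The last term has norm at most $CU\sqrt{\chi_i}$, by $|\nabla w|\le2\sqrt w$ and Cauchy–Schwarz. Let $\bar\chi=\sum_iP_i\chi_i$. From $\sum_iP_i\nabla\phi_i=0$ we get $|\zeta|\le CU/\sqrt{\bar\chi}$. Thus
$$|\nabla\phi_i|\le CU\big(\sqrt{\chi_i}+\chi_i/\sqrt{\bar\chi}\big).$$
It follows that $|\nabla\phi_i|\le CU/s$ and $\sum_iP_i|\nabla\phi_i|^2\le CU^2$.

*The bound on $U$.* Each $u_a$ equals one somewhere. By (8), $|u_a|\le CU/s^3$, and then $|\nabla u_a|\le C_1U/s^4$ for an absolute $C_1\ge1$.

For an atom attaining $U$, we have $u_a\ge3U/4$ on a homothetic copy of $B$ with ratio $s^4/(4C_1)$. Since $\int p_a=1$,
$$3U/4\le1+\theta d\log(4C_1/s^4).$$
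Choose $C_0^4\ge4C_1$. Then (7) gives $U\le2$, and (9) follows. ∎

Now consider two systems with the same index sets and masses $\mu_a$. The first has weights $P_i>0$. The second has weights $Q_i\ge0$ and primed data, and its units of zero weight are omitted. Write $Q_a=Q_i\mu_a$ and $\|f\|^2=\sum_aQ_af_a^2$. With $\bar\phi=\sum_iQ_i\phi_i$, define
$$v_a=|(x_a,z_a)-(x'_a,z'_a)|,\qquad\xi=\sup_{x,y\in B}\frac{|\bar\phi(y)-\bar\phi(x)|}{\sqrt{s^2+|x-y|^2}},$$
$$H^2=\sum_aQ_a\int w_a\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2.$$
Note that $|\sqrt{w_a}-\sqrt{w'_a}|\le v_a$. Consequently $\|r-r'\|\le H+\|v\|$.

**Lemma 2.** If $\beta:=|\theta-\theta'|/\theta\le c\theta$, then
$$H+\|r-r'\|\le\frac C\theta\big(\|v\|+\xi+\beta\|r'\|\big).$$

*Proof.* By (8) for both systems,
$$\begin{aligned}\sum_aQ_a\int(w_au_a-w'_au'_a)(p_a-p'_a)&=\int\bar\phi\,(\nu-\nu')\\&=\sum_aQ_a\int(\bar\phi-\bar\phi(x_a))(p_a-p'_a)\le2\xi H.\end{aligned}\tag{10}$$
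At each $(a,y)$, mark the quantities of the system with the larger density by $+$, and those of the other by $-$. The integrand on the left equals
$$(p_+-p_-)\Big[\theta_-w_-\log\frac{p_+}{p_-}+(w_+-w_-)u_++(\theta_+-\theta_-)w_-\log p_+\Big].\tag{11}$$
Put $\Delta=\sqrt{p_+}-\sqrt{p_-}$ and $H_-^2=\sum_aQ_a\int w_-\Delta^2$, so that $H\le H_-+2\|v\|$. Since $(p_+-p_-)\log(p_+/p_-)\ge4\Delta^2$, the first term of (11) contributes at least $2\theta H_-^2$.

Let $\Lambda=1+\theta|\log p_+|$. By (9), $p_+\le e^{2/\theta}$. Separating the cases $p_+\ge e^{-1/\theta}$ and $p_+<e^{-1/\theta}$ gives $p_+\Lambda^2\le C(p_++s^2)$. Therefore
$$\int p_+\Lambda^2\le C,\qquad\int w_-p_+\Lambda^2\le C(r_a^2+r_a'^2+v_a^2).$$
Also $p_+-p_-\le2\sqrt{p_+}\,\Delta$, $|u_+|\le2\Lambda$ and $|w_+-w_-|\le2v_a\sqrt{w_-}+v_a^2$. By Cauchy–Schwarz, the other two terms of (11) contribute, in absolute value, at most
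$$C(H_-\|v\|+\|v\|^2)+C\beta H_-(\|r\|+\|r'\|+\|v\|).$$
Set $\mathcal R=\|v\|+\xi+\beta(\|r\|+\|r'\|)$. Then (10) gives $\theta H_-^2\le C(H_-\mathcal R+\mathcal R^2)$, so $H\le C\mathcal R/\theta$. Finally, substitute $\|r\|\le\|r'\|+H+\|v\|$ and absorb the term in $H$ using $\beta\le c\theta$. ∎

**Lemma 3.** For small $c_0$, equation (6) has a unique solution, and $\sum_aP_ar_a^2\le(1+\varepsilon/2)\sigma^2$. The resulting $M(P)$ does not depend on how $P$ is indexed, and it is an $\varepsilon$-barycenter.

*Proof.* Here $Q=P$. The map $z\mapsto b(\sigma+r(z))$ keeps all heights in $[s,1]$. By Lemma 2 with $\xi=\beta=0$, its Lipschitz constant is at most $Cc_0<1$. It therefore has a unique fixed point.

If a unit or an atom is split into identical copies, copying its data preserves (6) and (8). Uniqueness shows that $M(P)$ is unchanged.

To bound the cost, couple each unit optimally to a barycenter. Replace the destination $Z$ by $(1-s)Z+sZ'$, with $Z'$ independent and uniform on $B$. This gives a plan $q$ with $q_a\le s^{-d}$. With $\gamma=\theta d\log(1/s)$,
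$$F(p)\le F(q)\le(1+\gamma)\{(\sigma+s)^2+\|z\|^2\}.$$
The tangent to $\Phi$ at $s^2$ gives $\Phi(t)\ge(1-2\gamma)t-\theta s^2$. Hence
$$F(p)\ge(1-2\gamma)\|r\|^2-2\theta s^2.$$
Now $s=b\sigma$ and $\|z\|\le b(\sigma+\|r\|)$. Both $b/\varepsilon$ and $\gamma/\varepsilon$ tend to zero uniformly with $c_0$. Thus $\|r\|^2\le(1+\varepsilon/2)\sigma^2$.

In Step 3, the noise $SRG$ is centered given $Y$, and its second moment is at most $\tau d\|r\|^2$. Couple each unit to $Y\sim\nu$ by the plan, and add noise drawn from this conditional law. Projection onto $B$ can only lower the cost, so
$$V_P(M(P))\le(1+\tau d)\|r\|^2\le(1+\varepsilon)\sigma^2.\qquad∎$$

## Appendix B. From Plans to Wasserstein Distance

We use the following form of the Benamou–Brenier bound. Let $\rho_\lambda$, $0\le\lambda\le1$, be probability measures with finite second moments that depend polynomially on $\lambda$. Suppose that for all $f\in C_c^\infty(\mathbb R^d)$,
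$$\Big|\frac d{d\lambda}\int f\,d\rho_\lambda\Big|\le\frac A{\sqrt{\lambda(1-\lambda)}}\|\nabla f\|_{L^2(\rho_\lambda)}.\tag{12}$$
Then $W(\rho_0,\rho_1)\le4A$.

Indeed, substituting $\lambda=\sin^2t$ turns the coefficient into $2A$ on $[0,\pi/2]$. The Riesz theorem in space and time gives a velocity field that solves the continuity equation and has total squared norm at most $2\pi A^2$. The distance is at most the time integral of the field's $L^2$ norm (Ambrosio et al., 2008, Theorem 8.3.1).

We also use the elementary inequality
$$(\sqrt x+\sqrt y)^2\le\frac{(1-\lambda)x+\lambda y}{\lambda(1-\lambda)}\qquad(x,y\ge0).\tag{13}$$

Let $\mathcal S(Q,w,p)$ be the law of $Y+SRG$ in Step 3, built from weights $Q$, costs $w$ and a positive plan $p$. Here $w_a$ may be any positive continuous function with $w_a(y)\ge|x_a-y|^2$ for some point $x_a$.

**Lemma 4.**

1. If $|\sqrt{w_a}-\sqrt{w'_a}|\le v_a$, then $W(\mathcal S(Q,w,p),\mathcal S(Q,w',p))\le\|v\|$.
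2. If $\int w_ap_a$ and $\int w_ap'_a$ are at most $K_0^2\min w_a$ for all $a$, then
$$W(\mathcal S(Q,w,p),\mathcal S(Q,w,p'))\le CK_0\sqrt{d/\tau}\,H,$$
where $H$ is computed with these costs $w$.
3. Suppose $w_a\le2$. Put $g_{y,t}(i)=\mathbb E[(1-t/R)_+\mid Y=y,\ a\in A_i]$ and
$$\Gamma=\sup_{y\in B,\ 0\le t\le2}\big|\sqrt{Qg_{y,t}}-\sqrt{Pg_{y,t}}\big|.$$
Then $W(\mathcal S(P,w,p),\mathcal S(Q,w,p))\le C\Gamma$.

*Proof. Part 1.* Use the same $a,Y,Y',S,G$ in both constructions. The radii differ by at most $\sqrt2v_a$, and $\mathbb E|SG|^2=\tau d/3\le1/9$.

For the other parts, write $f_t(y)=\mathbb Ef(y+tG)$ and $I(y,t)=\mathbb E|\nabla f(y+tG)|^2$. Then
$$|\partial_tf_t(y)|\le\sqrt{d\,I(y,t)}.\tag{14}$$

*Part 2.* Fix $a,y,y'$, and set
$$\mathcal E_a(y,y')=\frac1{2R}\int_0^R\{I(y,t)+I(y',t)\}\,dt.$$
For $t\le R$, (14) bounds both $|f_t(y)-f(y)|$ and $|f_t(y')-f(y')|$ by $R\sqrt{2d\,\mathcal E_a}$.

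Choose $t\in[R/2,R]$ with $I(y,t)\le4\mathcal E_a$. We have $|y-y'|^2\le2R^2\le8t^2$. For $x$ on the segment $[y,y']$, Cauchy–Schwarz with the Gaussian likelihood ratio gives
$$|\nabla f_t(x)|\le e^{|x-y|^2/(2t^2)}\sqrt{I(y,t)}\le2e^4\sqrt{\mathcal E_a}.$$
It follows that the symmetric function $\Theta_a(y,y')=\frac12\mathbb E[f_{SR}(y)+f_{SR}(y')]$ satisfies
$$|\Theta_a(y,y')-f(y')|\le CR\sqrt{d\,\mathcal E_a}.\tag{15}$$

Let $p^\lambda=(1-\lambda)p+\lambda p'$ and $\rho_\lambda=\mathcal S(Q,w,p^\lambda)$. Since $\int(p'_a-p_a)=0$,
$$\frac d{d\lambda}\int f\,d\rho_\lambda=2\sum_aQ_a\iint\{\Theta_a(y,y')-f(y')\}\,(p'_a-p_a)(y)\,p_a^\lambda(y').$$
The definition of $\rho_\lambda$ gives
$$\tau\sum_aQ_a\iint\mathcal E_a(y,y')\,p_a^\lambda(y)p_a^\lambda(y')\le\int|\nabla f|^2\,d\rho_\lambda.$$
The hypothesis and (13) give
$$\sum_aQ_a\iint R^2\,\frac{(p'_a-p_a)^2(y)}{p_a^\lambda(y)}\,p_a^\lambda(y')\le\frac{(1+K_0^2)H^2}{\lambda(1-\lambda)}.$$
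Necessarily $K_0\ge1$. By (15) and Cauchy–Schwarz, (12) holds with $A=CK_0\sqrt{d/\tau}\,H$.

*Part 3.* Let $Q_\lambda=(1-\lambda)P+\lambda Q$ and $\rho_\lambda=\mathcal S(Q_\lambda,w,p)$. Because $p$ is a plan, $Y$ has law $\nu$ and is independent of the unit. Thus $\mathbb P(SR>t\mid Y=y)=\tau Q_\lambda g_{y,t}$, and
$$\frac d{d\lambda}\int f\,d\rho_\lambda=\tau\int\!\!\int_0^2(Q-P)g_{y,t}\;\partial_tf_t(y)\,dt\,d\nu(y).$$
Since $R\le2$, the conditional density of $SR$ at $t>0$ is at least $\tau Q_\lambda g_{y,t}/2$. Hence
$$\int|\nabla f|^2\,d\rho_\lambda\ge\frac\tau2\int\!\!\int_0^2Q_\lambda g_{y,t}\,I(y,t)\,dt\,d\nu(y).$$
By (13), (14) and Cauchy–Schwarz, (12) holds with $A=2\sqrt{\tau d}\,\Gamma$. ∎

**Lemma 5.** Suppose the two systems preceding Lemma 2 both satisfy (4) and (6), with scales $\sigma,\sigma'$ and outputs $M,M'$. Compute $\Gamma$ from the first plan. If $|\sigma-\sigma'|\le c\theta\sigma$, then
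$$W(M,M')\le CL(\sigma)\big(\|x-x'\|+|\sigma-\sigma'|+\xi+\Gamma\big).$$

*Proof.* Put $t=\|x-x'\|+|\sigma-\sigma'|+\xi$. From (4), $\beta\le C|\sigma-\sigma'|/\sigma$. Lemma 3 gives $\|r'\|\le2\sigma'$. Subtracting the two equations (6) now yields
$$\|z-z'\|\le b\|r-r'\|+Cb|\sigma-\sigma'|.$$
Insert this into Lemma 2 and absorb $\|r-r'\|$, using $b=c_0\theta$. This is the last restriction on $c_0$. We obtain $H\le Ct/\theta$ and $\|v\|\le Ct$.

Let $\tilde w_a=w_a+v_a^2$. Its square root is within $2v_a$ of both $\sqrt{w_a}$ and $\sqrt{w'_a}$. Moreover,
$$\min\tilde w_a\ge z_a^2+v_a^2\ge\tfrac12\max\{z_a,z'_a\}^2.$$
By (6), $r_a\le z_a/b$ and $r'_a\le z'_a/b'$. Lemma 4(2) therefore applies to $\tilde w$ with $K_0=C/b$, and replacing $w$ by $\tilde w$ increases $H$ by at most $2\|v\|$.

Apply Lemma 4 along the chain
$$\mathcal S(P,w,p),\quad\mathcal S(Q,w,p),\quad\mathcal S(Q,\tilde w,p),\quad\mathcal S(Q,\tilde w,p'),\quad\mathcal S(Q,w',p').$$
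The total distance is at most $C\Gamma+Ct\sqrt{d/\tau}/(b\theta)$, and $\sqrt{d/\tau}/(b\theta)\le CL(\sigma)$. Projection onto $B$ does not increase $W$. ∎

## Appendix C. Proofs of the Theorems

We twice use the following consequence of (4). If $\sigma>0$, $t\in(0,1]$ and $t>c\theta\sigma$, then
$$\sigma\le CL(t)\,t.\tag{16}$$
This is immediate when $\sigma\le t$. Otherwise, $1/\theta\le CL(\sigma)\le CL(t)$.

### C.1 Proof of Theorem 1

First let $P,Q$ be finite. Assertion 1 is Lemma 3. By (1),
$$|\sigma_P-\sigma_Q|\le\alpha,\qquad W(M(P),M(Q))\le C(\sigma_P+\alpha).$$
If $\sigma_P=0$ or $\alpha>c\theta\sigma_P$, assertion 2 follows, using (16) in the second case.

Otherwise, couple the populations optimally, and then couple each matched pair of distributions optimally. This indexes both populations with the same weights and masses, and $\|x-x'\|\le\alpha$. Equal weights give $\xi=\Gamma=0$. Lemma 5 proves assertion 2, because $L(\sigma_P)\le L(\alpha)$.

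Finite populations are dense, and $\mathcal P(B)$ is complete. So $M$ extends uniquely by continuity, and both assertions pass to the limit. ∎

### C.2 Proof of Theorem 2

*Reduction to finite populations.* Choose a Borel map from $\mathcal P(B)$ to a finite set of finitely supported distributions that moves every point by at most $\eta$. By Theorem 1, we may replace $P,Q$ by their images. The test functions constructed below are then composed with this map.

Include in $\mathcal H$ the indicator of the complement of the support of $P$, and extend all other test functions by zero there. By (3), $Q$ gives that complement mass at most $\eta^2$. Move this mass into the support, at cost at most $\eta$ in $\mathbb W$. Now $Q$ is a reweighting of $P$, and (3) holds up to a factor of two.

For a function $g$ with values in $[0,1]$, we have $\|g\|_{L^2(P)}\le\sqrt{Pg}$, and
$$|Qg-Pg|\le C(\eta\sqrt{Pg}+\eta^2)\quad\Longrightarrow\quad|\sqrt{Qg}-\sqrt{Pg}|\le C'\eta.\tag{17}$$

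*Small dispersion.* Let $\nu_*$ be a barycenter of $P$, and include $W(\cdot,\nu_*)^2$ in $\mathcal H$. Write $\sigma=\sigma_P$ and $V=V_Q(\nu_*)$. By (17), $|\sqrt V-\sigma|\le C\eta$.

By (1), both $M(P)$ and $M(Q)$ are within $C(\sigma+\eta)$ of $\nu_*$. In view of (16), we may assume $\sigma>0$ and $\eta\le c\theta\sigma$, with $c$ as small as needed. In particular, $\eta\le s\le\theta$.

*Exact dual potentials.* Let $\mu^i$ be the distribution of unit $i$, and write $f^c(x)=\min_{y\in B}\{|x-y|^2-f(y)\}$. Barycenter duality (Agueh and Carlier, 2011, Section 2) provides continuous functions $f_i$ with
$$\sum_iP_if_i=0,\qquad\sum_iP_i\int f_i^c\,d\mu^i=\sigma^2.$$
The functions $\phi_i^*=f_i^{cc}\ge f_i$ are 2-Lipschitz, and for every $\nu$,
$$W(\mu^i,\nu)^2\ge\int f_i^c\,d\mu^i+\int\phi_i^*\,d\nu.$$
Averaging at $\nu=\nu_*$ shows that equality holds there for every $i$. It also shows that the nonnegative function $\sum_iP_i\phi_i^*$ has $\nu_*$-integral zero. Therefore
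$$V_Q(\nu)\ge V+\int\sum_i(Q_i-P_i)\phi_i^*\,d(\nu-\nu_*).\tag{18}$$

*The remaining test functions.* Consider three families of functions of $i$, indexed by $x,y\in B$ and $t\in[0,2]$:
$$\frac{\phi_i(y)-\phi_i(x)}{\sqrt{s^2+|x-y|^2}},\qquad\frac{\phi_i^*(y)-\phi_i^*(x)}{\sqrt{s^2+|x-y|^2}},\qquad g_{y,t}(i).$$
By (9), each is Lipschitz in its indices with constant at most $C/(\theta s^4)\le C\eta^{-5}$, uniformly in $i$. For the third family, this uses $R\ge s$ and the conditional atom probabilities $\mu_ap_a(y)/\nu(y)$.

Include in $\mathcal H$ the members indexed by $\eta^7$-nets. Then $|\mathcal H|\le(2/\eta)^{Cd}$, and every member $g$ of the full families satisfies
$$|Qg-Pg|\le C\big(\eta\|g\|_{L^2(P)}+\eta^2\|g\|_\infty+\eta^2\big).$$

Members of the first family have $P$-mean zero. Integrating (9) along segments bounds their $L^2(P)$ norms by $C$ and their supremum norms by $C/s$. Hence $\xi\le C\eta$. The third family and (17) give $\Gamma\le C\eta$.

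The second family is bounded by two. Apply (18) to a barycenter $\nu$ of $Q$, for which $W(\nu,\nu_*)\le2\sqrt V$ by (1). This gives
$$V\ge\sigma_Q^2\ge V-C\eta(s+2\sqrt V).$$
Since $\sqrt V\ge\sigma/2\ge s$, we conclude that $|\sigma_Q-\sigma|\le C\eta$. Lemma 5 with $x'=x$ completes the proof. ∎

### C.3 Proof of Theorem 3

In this proof, constants may depend on $\kappa,K,\delta$.

*The weights.* Let $\mathsf F$ be the vector of an orthonormal basis of $\mathcal F$, so that $|\mathsf F|^2\le Kk$. Put
$$\Sigma=\mathbb P_N\,T\mathsf F\mathsf F^\top,\qquad\zeta=\mathbb P_N(1-T/\pi)\mathsf F.$$
Then $\mathbb E\Sigma\succeq\kappa I$, $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le Kk^2/N$ and $\mathbb E|\zeta|^2\le k/(\kappa N)$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\Sigma\succeq\tfrac\kappa2I,\qquad|\zeta|^2\le Ck/N,\qquad\mathbb P_N(1/\hat\pi-1/\pi)^2\le C\rho_\pi^2.$$

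On this event, $\omega^*=1/\pi+\mathsf F^\top\Sigma^{-1}\zeta$ satisfies the equalities in (2). It also satisfies the bounds, because $|\omega^*-1/\pi|\le Ck/\sqrt N\le1$. Finally, $\mathbb P_NT(\omega^*-1/\pi)^2=\zeta^\top\Sigma^{-1}\zeta\le Ck/N$. Optimality of $\omega$ now gives
$$\mathbb P_N\,T(\omega-1/\pi)^2\le C\varrho^2,\qquad\varrho=\rho_\pi+\sqrt{k/N}.\tag{19}$$

*The test functions.* Let $\tilde P=N^{-1}\sum_nT_n\omega_n\delta_{\mathcal Y_n}$. For $h\in\mathcal H_N$, take $f$ from the convergence assumption. Put $e_h=m_h-f$ and $\|h\|_2=\|h\|_{L^2(P_j)}$. The constraints in (2) give
$$\tilde Ph-P_jh=\underbrace{\mathbb P_NT\omega(h-m_h)}_{\mathrm I}+\underbrace{(\mathbb P_N-\mathbb E)m_h}_{\mathrm{II}}+\underbrace{\mathbb P_N(T/\pi-1)e_h}_{\mathrm{III}}+\underbrace{\mathbb P_NT(\omega-1/\pi)e_h}_{\mathrm{IV}}.$$
We use Bernstein's inequality. In particular, for $Z\ge0$ it gives
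$$\mathbb P_NZ\le2\,\mathbb EZ+C\|Z\|_\infty t/N\tag{20}$$
with probability at least $1-e^{-t}$. On the event above, each bound below fails with probability at most $Ce^{-t}$.

*Bounds on I–III.* Given all treatments and covariates, I is an average of independent centered terms. Its variance is at most $CN^{-1}\mathbb P_Nm_{h^2}$, which (20) controls. Terms II and III are averages of independent centered variables with variances at most $C\|h\|_2^2$. All summands are bounded by $C\|h\|_\infty$. Thus
$$|\mathrm I|+|\mathrm{II}|+|\mathrm{III}|\le C\big(\|h\|_2\sqrt{t/N}+\|h\|_\infty t/N\big).$$

*Bound on IV.* For $|x|\le2/\kappa$ and $\lambda>0$,
$$|xy|\le\lambda x^2+\min\{y^2/\lambda,\ 2|y|/\kappa\}.$$
Take $x=T(\omega-1/\pi)$, $y=e_h$ and $\lambda=\rho_m\|h\|_2/\varrho$. If this $\lambda$ is zero, IV vanishes almost surely. Otherwise, (19) and (20) give
$$|\mathrm{IV}|\le C\big(\varrho\rho_m\|h\|_2+\|h\|_\infty t/N\big).$$

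*Conclusion.* Since $|\mathcal H_N|\le N^{Cd}$, taking $t=Cd\log N$ makes all these bounds hold outside a further event of probability $\delta/3$. Condition (3) then holds for $\tilde P$ with
$$\eta=C\big(\sqrt{d\log N/N}+\varrho\rho_m\big),$$
rounded up to a power of two. If $\eta>1$, the theorem is trivial. Otherwise, Theorem 2 gives $W(M(\tilde P),M_j)\le CL(N^{-1/2})\eta$.

The weights are bounded, so Markov's inequality gives $\mathbb W(\hat P_j,\tilde P)\le C\alpha_N$ outside an event of probability $\delta/3$. By Theorem 1,
$$W(\hat M_j,M(\tilde P))\le CL(N^{-1/2})(N^{-1/2}+\alpha_N).$$
Adding the two bounds proves the theorem. ∎

### C.4 Proof of Theorem 4

We use symmetric two-point laws, a standard source of instability for barycenters (see Carlier et al., 2024). We work in a coordinate plane. A final dilation by $1/4$ places the construction in $B$ and changes only constants.

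Write $\mu_v=\frac12(\delta_v+\delta_{-v})$. Consider the population of laws $\mu_{v_i}$ with
$$v_0=(1,0),\quad P_0=\tfrac12,\qquad v_\pm=(\pm\tfrac14+t_2,\,1),\quad P_\pm=\tfrac14\pm t_1.$$
One of $t_1,t_2$ is zero, and $t=t_1+t_2$ satisfies $|t|\le1/100$.

Let $z$ range over the eight signed sums $\sum_i\pm P_iv_i$, and put
$$U(y)=\sum_iP_i\min_\pm|y\pm v_i|^2=\sum_iP_i|v_i|^2+\min_z\{|y-z|^2-|z|^2\}.$$
We have $V_P(\nu)\ge\int U\,d\nu$, with equality for symmetric $\nu$. Hence $\sigma_P^2=\min U\le1$.

For $t\ne0$, the longest signed sums are $\pm z_*$, where $z_*=\frac12(\operatorname{sign}t+t,\,1)$. The next pair has squared norm smaller by $|t|$, and the others have squared norm below $0.4$. Consequently $U(y)\ge\sigma_P^2+|t|$ unless $y$ is within $1/10$ of $\pm z_*$.

Fix a step size $h\in(0,1/100]$, and let $t_0=\max\{4\varepsilon,h\}$. At $t=\pm t_0$, every $\varepsilon$-barycenter puts mass at least $3/4$ within $1/10$ of the corresponding pair $\pm z_*$. The two pairs are at distance at least one, so the two values of $M'$ are at distance at least $1/2$.

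Divide $[-t_0,t_0]$ into at most $3t_0/h$ intervals of length at most $h$. Across one of them, $M'$ moves by at least $h/(6t_0)$.

First vary $t_1$, with $h=N^{-1/2}/100$. The two samples have Kullback–Leibler divergence at most $9Nh^2$, and hence total variation distance below $1/2$. Next, if $\alpha>0$, vary $t_2$ with $h=\min\{\alpha,1/100\}$. Errors of size at most $\alpha$ then make the two observed laws identical.

In either case, Le Cam's two-point argument forces an error of at least $h/(12t_0)$, with probability at least $1/4$, under one of the two populations. Taking the larger bound proves the theorem. ∎
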